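# A short convergence proof for the Metropolis version of the EM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MEM algorithm of Gaetan and Yao is an annealed variant of the EM algorithm for incomplete data. Its iterates converge in law to an explicit distribution on the global maximizers of the likelihood. This holds for a compact parameter space, finitely many nondegenerate interior maximizers, uniformly mixing symmetric proposals, a lower bound on complete-data likelihood ratios, and a regular and sufficiently slow logarithmic schedule. The original proof appeals to the general theory of simulated annealing. We give a short, self-contained proof of the full theorem, based on the fact that the unnormalized invariant measures decrease with time.

Keywords: Incomplete data, Simulated annealing, Inhomogeneous Markov chain.

## 1 Introduction

The EM algorithm (Dempster *et al.*, 1977) computes maximum likelihood estimates when only a component $Y$ of a vector $(Y,Z)$ is observed. We fix the observation $y$ and omit it from the notation. For $\theta\in\Theta\subset\mathbb{R}^p$, let $f(z;\theta)$ be the complete-data density at $(y,z)$. The likelihood and the conditional density of the missing data are

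$$g(\theta)=\int f(z;\theta)\,dz,\qquad h(z|\theta)=f(z;\theta)/g(\theta),$$

where $dz$ is a $\sigma$-finite measure.

Because EM may stop at a local maximum of $g$, Gaetan and Yao (2002; see also 2003) introduced the MEM algorithm. It makes a Metropolis move based on a growing number of imputations of $Z$. Theorem 1 of their 2002 paper identifies the limit law of the iterates, under the conditions recalled in Section 4. They deduce it from Theorem 7.7 of Haario and Saksman (1991), so most of the argument lies outside their paper.

The purpose of this note is to prove the theorem directly. The kernels $P_k$ of the chain have invariant measures $\nu_k$ which, if left unnormalized, decrease with $k$. Hence $\nu_{k-1}P_k\ge\nu_kP_k=\nu_k$, and by iteration

$$\nu_nP_{n+1}\cdots P_k\ \ge\ \nu_k . \tag{1·1}$$

This line accounts for all the changes of equilibrium between times $n$ and $k$. It remains to take $n$ far enough from $k$ for the state at time $n$ to be forgotten, and close enough for $\nu_n$ and $\nu_k$ to have asymptotically equal masses. No result on annealing or on inhomogeneous chains is assumed.

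Section 2 compares this argument with earlier ones. Section 3 recalls the algorithm and proves the two properties of its kernels that we use. The theorem is stated and proved in Section 4, and Section 5 gives an example.

## 2 Earlier convergence proofs

Nothing in this section is needed later. We write $\pi_k$ for $\nu_k$ normalized to mass one.

### Summing the changes of equilibrium

The classical analysis of annealing (Geman and Geman, 1984; Mitra *et al.*, 1986) follows Dobrushin (1956). One shows that the chain forgets its past, expands $\pi_nP_{n+1}\cdots P_k-\pi_k$ as a telescoping sum, and then controls $\sum_j\|\pi_j-\pi_{j-1}\|$.

On a general state space, Haario and Saksman (1991; see also 1992) bound the sum over $n<j\le k$ through the Laplace transform of the distribution of the energy, and derive their convergence theorems from that bound. This is the route taken by Gaetan and Yao (2002), and more recently by Stoica *et al.* (2019). Andrieu *et al.* (2001) and Douc *et al.* (2004) treat unbounded spaces by means of drift conditions.

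Inequality (1·1) makes the telescoping expansion, the estimate of the increments and their summation unnecessary. We also reduce the two alternative conditions on the schedule to one. Two classical ingredients remain, and each is proved below in a few lines: Dobrushin's contraction over blocks, and Laplace's method for the limiting weights (Hwang, 1980).

### Monotone invariant measures

We do not claim (1·1) as a new inequality. It can be read off the annealed importance sampling identity (Jarzynski, 1997; Neal, 2001), whose weights are at most one when the unnormalized densities decrease. Invariant measures that increase with time are used by Dembo *et al.* (2019) for heat kernel estimates and by Moumeni (2024) for merging times. Our contribution is the use of (1·1) to prove the annealing limit theorem, which we have not seen elsewhere.

## 3 MEM: definition and two properties

Let $m$ be a probability measure on $\Theta$, and let $g$ be positive and bounded, as it is under the conditions of Section 4. The algorithm has two inputs:

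- proposal kernels $Q_k$ such that each measure $m(d\theta)Q_k(\theta,d\theta')$ is symmetric on $\Theta^2$;
- a nondecreasing, unbounded sequence $(m_k)$ of positive integers.

**The MEM algorithm.** Start from $\theta_0$ with any law. At time $k\ge1$, given $\theta_{k-1}=\theta$:

1. Draw independently $z_1,\dots,z_{m_k}$ from $h(\cdot|\theta)$ and $\theta'$ from $Q_k(\theta,\cdot)$.
2. Write $F_\theta=\prod_{i=1}^{m_k}f(z_i;\theta)$. Set $\theta_k=\theta'$ with probability $1\wedge(F_{\theta'}/F_\theta)$, and $\theta_k=\theta$ otherwise.

The imputations have joint density $F_\theta/g(\theta)^{m_k}$. A proposed move is therefore accepted with probability

$$a_k(\theta,\theta')=g(\theta)^{-m_k}\int (F_\theta\wedge F_{\theta'})\,dz_1\cdots dz_{m_k}, \tag{3·1}$$

and the transition kernel at time $k$ is

$$P_k(\theta,A)=\int_Aa_k(\theta,\theta')Q_k(\theta,d\theta')+\mathbf 1_A(\theta)\int_\Theta\{1-a_k(\theta,\theta')\}Q_k(\theta,d\theta'). \tag{3·2}$$

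Following Gaetan and Yao, put

$$\omega(z)=\inf_{\theta,\theta'}\frac{f(z;\theta')}{f(z;\theta)}\in[0,1],\qquad b=\inf_\theta\int\omega(z)h(z|\theta)\,dz,\qquad\Delta=-\log b .$$

A ratio with zero denominator is read as $1$. We keep their standing assumption.

**Hypothesis 1** $b>0$.

Finally, define

$$H=\log(\sup g)-\log g\ \ge0,\qquad \nu_k(d\theta)=e^{-m_kH(\theta)}m(d\theta).$$

The next two properties, and the computations behind them, are due to Gaetan and Yao.

**Lemma 1** *For every $k\ge1$, $\ \nu_kP_k=\nu_k$ and $P_k\ge e^{-\Delta m_k}Q_k$.*

**Proof.** By (3·1), $g(\theta)^{m_k}a_k(\theta,\theta')$ is a symmetric function. So $M(d\theta,d\theta')=a_k(\theta,\theta')\nu_k(d\theta)Q_k(\theta,d\theta')$ is a symmetric measure, and (3·2) gives

$$\nu_kP_k(A)=M(\Theta\times A)+\nu_k(A)-M(A\times\Theta)=\nu_k(A).$$

Next, $F_\theta\wedge F_{\theta'}\ge\prod_i\omega(z_i)f(z_i;\theta)$, and this product has integral at least $\{b\,g(\theta)\}^{m_k}$. Thus $a_k\ge b^{m_k}$, and (3·2) gives the second claim. ∎

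## 4 Convergence of the MEM algorithm

The conditions below are those of Gaetan and Yao's theorem, except that the bound in Condition 4 is required only for large $k$.

We write $\lambda(\varphi)=\int\varphi\,d\lambda$ and $P^{(n,k)}=P_{n+1}\cdots P_k$, and similarly $Q^{(n,k)}$. The integer part of $x$ is $[x]$. For probability measures $\lambda,\mu$ and a Markov kernel $P$, the total variation distance and Dobrushin's coefficient are

$$\|\lambda-\mu\|=\sup_{0\le\varphi\le1}\{\lambda(\varphi)-\mu(\varphi)\}\le1,\qquad\delta(P)=\sup_{\lambda\ne\mu}\frac{\|\lambda P-\mu P\|}{\|\lambda-\mu\|}.$$

Directly from its definition, $\delta$ is at most $1$, convex and submultiplicative.

**Conditions.**

1. $\Theta\subset\mathbb{R}^p$ is compact with nonempty interior, and $m$ is normalized Lebesgue measure on $\Theta$.
2. The function $\log g$ is continuous and has finitely many global maximizers $\theta_1^*,\dots,\theta_r^*$, all interior. It is twice differentiable at each of them, and $J_i=-\nabla^2\log g(\theta_i^*)$ is positive definite.
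3. There are an integer $s\ge1$ and $d<1$ such that $\delta(Q^{(js,(j+1)s)})\le d$ for all $j\ge1$.
4. There is $\varepsilon\in(0,1)$ such that $(1+\varepsilon)s\Delta\,m_k\le\log(k+2)$ for all large $k$. Moreover, with $n(k)=[k-k^{1-\varepsilon/2}]$, either

   (a) the sequence $(1/m_k)$ is convex, or

   (b) $m_{n(k)}/m_k\to1$.

### 4·1 *The invariant measures at low temperature*

Put $v_i=(\det J_i)^{-1/2}$, and let $|\Theta|$ be the volume of $\Theta$.

**Lemma 2** *Under Conditions 1 and 2, for every continuous $\varphi$ on $\Theta$,*

$$m_k^{p/2}\,\nu_k(\varphi)\longrightarrow\frac{(2\pi)^{p/2}}{|\Theta|}\sum_{i=1}^rv_i\,\varphi(\theta_i^*).$$

**Proof.** Taylor's formula gives $H(\theta_i^*+x)=\frac12x^TJ_ix+o(|x|^2)$. Choose $\gamma>0$ and disjoint open balls $B_i\subset\Theta$, centred at the $\theta_i^*$, on which $H(\theta)\ge\gamma|\theta-\theta_i^*|^2$. By compactness, $H$ is bounded away from zero outside these balls, so that region contributes nothing to the limit. On $B_i$, substitute $\theta=\theta_i^*+x/\sqrt{m_k}$. The new integrand is dominated by $e^{-\gamma|x|^2}\sup|\varphi|$, whence

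$$m_k^{p/2}\int_{B_i}\varphi\,e^{-m_kH}\,d\theta\longrightarrow\varphi(\theta_i^*)\int_{\mathbb{R}^p}e^{-x^TJ_ix/2}\,dx=(2\pi)^{p/2}v_i\,\varphi(\theta_i^*).\qquad∎$$

### 4·2 *The ergodicity coefficient between times $n(k)$ and $k$*

**Lemma 3** *Under Hypothesis 1 and Conditions 3 and 4, $\delta(P^{(n(k),k)})\to0$.*

**Proof.** Take $k$ large and put $c=(k+2)^{-1/(1+\varepsilon)}$, so that $c\le e^{-s\Delta m_k}$. The interval $(n(k),k]$ contains at least $k^{1-\varepsilon/2}/s-2$ blocks of the form $(js,(j+1)s]$. Let $P$ and $Q$ be the products of the $P_i$ and of the $Q_i$ over one such block.

Since $m_i\le m_k$ on the block, Lemma 1 gives $P\ge cQ$. Thus $P=cQ+(1-c)R$ for a Markov kernel $R$, and convexity gives $\delta(P)\le cd+1-c\le e^{-(1-d)c}$. Multiplying over the blocks,

$$\delta(P^{(n(k),k)})\le\exp\left\{-(1-d)\,\frac{k^{1-\varepsilon/2}/s-2}{(k+2)^{1/(1+\varepsilon)}}\right\}. \tag{4·1}$$

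This tends to zero because $(1-\varepsilon/2)(1+\varepsilon)>1$ for $0<\varepsilon<1$. ∎

### 4·3 *Weak convergence of the MEM*

Let $\mu_k$ be the law of $\theta_k$, and recall that $\pi_k=\nu_k/\nu_k(\Theta)$.

**Theorem 1** *Assume Hypothesis 1 and Conditions 1–4. Then $\|\pi_k-\mu_k\|\to0$, uniformly in the initial law, and $\mu_k$ converges weakly to the probability measure $\pi_\infty$ given by*

$$\pi_\infty(\{\theta_i^*\})=\frac{v_i}{v_1+\cdots+v_r},\qquad i=1,\dots,r.$$

**Proof.** Take $k$ large, and put $n=n(k)$ and $\rho_k=\nu_k(\Theta)/\nu_n(\Theta)$. Since $H\ge0$, the measures $\nu_j$ decrease. Hence $\rho_k\le1$, and by Lemma 1, $\nu_{j-1}P_j\ge\nu_jP_j=\nu_j$. Iterating gives $\nu_nP^{(n,k)}\ge\nu_k$, that is,

$$\pi_nP^{(n,k)}\ge\rho_k\pi_k .$$

As $\mu_k=\mu_nP^{(n,k)}$, every measurable $\varphi$ with $0\le\varphi\le1$ satisfies

$$\mu_k(\varphi)\ \ge\ \pi_nP^{(n,k)}(\varphi)-\delta(P^{(n,k)})\ \ge\ \rho_k\pi_k(\varphi)-\delta(P^{(n,k)}).$$

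Therefore

$$\|\pi_k-\mu_k\|\le1-\rho_k+\delta(P^{(n,k)}). \tag{4·2}$$

The last term tends to zero by Lemma 3. By Lemma 2, $\pi_k\to\pi_\infty$ weakly and, since $n\to\infty$, $\rho_k\sim(m_n/m_k)^{p/2}$. So it suffices that $m_n/m_k\to1$, which is Condition 4(b).

Condition 4(a) implies the same limit. Indeed, convexity gives $(1/m_n-1/m_k)/(k-n)\le(1/m_1-1/m_k)/(k-1)$, and $m_k=O(\log k)$ by Condition 4, so that

$$0\le\frac{m_k}{m_n}-1\le\frac{k-n}{k-1}\,\frac{m_k}{m_1}=O(k^{-\varepsilon/2}\log k).$$

The bound on $m_k$ uses $\Delta>0$. This holds because $g$ is not constant and $g(\theta')\ge\int\omega(z)f(z;\theta)\,dz\ge b\,g(\theta)$ for all $\theta,\theta'$. ∎

**Remark 1.** For integer schedules, alternative (a) is in fact empty. A nondecreasing integer sequence of order $\log k$ must repeat a value, and convexity of $(1/m_k)$ would make it constant from then on. We have not relied on this. Given $\Delta>0$, the proof uses only the conclusions of Lemma 1. It therefore also covers ordinary Metropolis annealing under Conditions 1–4, with real $m_k>0$ and $\Delta=\max H$, where (a) does occur.

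## 5 Example

### The integer logarithmic schedule

Assume Hypothesis 1 and Conditions 1–3, and take

$$m_k=\max\{1,[\kappa\log(k+2)]\},\qquad 0<\kappa<1/(s\Delta).$$

Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)s\Delta\kappa\le1$. For large $k$ we have $m_k-m_{n(k)}\le1$, so Condition 4 holds with alternative (b).

Here (4·2) also gives a rate. The function $L(t)=\int e^{-tH}dm$ is decreasing, and it is log-convex by Hölder's inequality. With $t=m_k$ and $k$ large,

$$1-\rho_k\le-\log\rho_k\le\log\frac{L(t-1)}{L(t)}\le\frac2t\log\frac{L(t/2)}{L(t)} .$$

The proof of Lemma 2 applies to real exponents and gives $L(t/2)/L(t)\to2^{p/2}$. The bound (4·1) decays faster than any power of $k$. Hence, uniformly in the initial law,

$$\|\pi_k-\mu_k\|=O(1/\log k).$$
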